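# Physical Realizability of Observable Multi-Level Quantum Systems from a Single Self-Commuting Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output quadrature of an open quantum system commutes with itself at different times. This paper proves a converse. Consider a bilinear quantum stochastic differential equation with arbitrary real coefficients, started from the generators of $SU(n)$ and observable from one output quadrature. It is physically realizable if and only if that quadrature commutes with itself on some initial time interval. The same holds for any bounded self-adjoint initial variables of which no nontrivial linear combination commutes with them all. Without observability, and assuming only that the initial variables are bounded, self-adjoint and linearly independent together with the identity, every self-commuting output is the output of a finite-level system plus the integral of a quantum nondemolition variable.

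## I. Introduction

A field quadrature leaving an open quantum system can be recorded continuously because its values at different times commute. This *self-nondemolition* property underlies quantum filtering [8], [9], where it is deduced from the unitarity of the joint evolution of system and field. A model obtained by controller synthesis or identification, however, is only a quantum stochastic differential equation (QSDE) with an output equation, and no unitary evolution comes with it. One may therefore ask whether a model can have a measurable output and still fail to be *physically realizable*.

Physical realizability was characterized for linear QSDEs in [4], and was studied for the bilinear QSDEs of $n$-level systems by Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [1]. Their later papers [2], [3] connect it with the preservation of all commutation and anticommutation relations of $SU(n)$. Nonlinear equations in canonical variables are treated in [7], and the structure of realizable $n$-level models is analyzed in [10]. These realizability criteria are conditions on the internal equations. Criteria involving the outputs are known for linear systems. A frequency domain condition on the transfer matrix is given in [5], and in [6] nondemolition is expressed as one of several matrix constraints. A classical relative is the input-output characterization of Hamiltonian systems in [11]. To the author's knowledge, no criterion in terms of output commutators has been proved for multi-level systems.

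The main result, Theorem 2, provides one. For an $n$-level model that is observable from an output quadrature $y$, the single identity $[y(t),y(t')]=0$ for small $t,t'$ implies physical realizability, and with it the preservation of the whole $SU(n)$ multiplication table. The other outputs need not be specified, and the noise coefficients are not assumed to be commutators or even antisymmetric. Observability from one quadrature holds for almost all $n$-level systems. The theorem also covers bounded variables on an arbitrary Hilbert space, provided no nontrivial linear combination of them commutes with them all. It is derived from Theorem 1, which describes the output for bounded, linearly independent variables without assuming observability.

The difficulty is that the hypothesis only prescribes commutators with one operator. Differentiating these relations brings in anticommutators through the Itô correction, and nothing is assumed about them. It is not even clear beforehand that the solution stays bounded. The proof finds a semisimple Lie algebra among the system variables and shows that it generates, under the dynamics, an algebra of finite dimension.

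Section II describes the models. Section III develops the algebraic tools. Section IV contains the two theorems, together with examples showing that the hypotheses of Theorem 2 are needed. Section V concludes.

## II. Open Multi-Level Quantum Systems and Their Outputs

For vectors of operators $x$ and $y$, the matrix with entries $[x_i,y_j]$ is written $[x,y^T]$. Let $m=2n_w$, and let $W=(W_1,\dots,W_m)^T$ be the quadratures of $n_w$ boson fields, with Itô table

$$dW\,dW^T=\Omega\,dt,\qquad \Omega=I+iJ,\qquad J=\begin{pmatrix}0&I_{n_w}\\-I_{n_w}&0\end{pmatrix}.\tag{1}$$

The indices $a,b$ run over $1,\dots,m$, and the index $\mu$ runs over $0,\dots,m$.

Let $\mathcal H,\ell_1,\dots,\ell_m$ be bounded self-adjoint operators on a Hilbert space $\mathfrak H$. The Hamiltonian $\mathcal H$, the coupling operators $L_k=\frac12(\ell_k+i\ell_{n_w+k})$ and the identity scattering matrix determine a unitary evolution $U(t)$ [12]. For a bounded system operator $X$, and for the output $Y(t)=U(t)^*W(t)U(t)$,

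$$d(U^*XU)=U^*\mathcal L_0(X)U\,dt+\sum_aU^*\mathcal L_a(X)U\,dW_a,\qquad dY=U^*\ell\,U\,dt+dW,$$

where

$$\begin{aligned}
\mathcal L_a(X)&=\frac i2\sum_bJ_{ab}[X,\ell_b],\qquad \mathcal L_0(X)=-i[X,\mathcal H]+\mathcal D(X),\\
\mathcal D(X)&=\frac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).
\end{aligned}\tag{2}$$

These formulas make sense in any $*$-algebra. Direct expansion gives

$$[X,\ell_a]=2i\sum_bJ_{ab}\mathcal L_b(X),\tag{3}$$

$$\mathcal D(XZ)=\mathcal D(X)Z+X\mathcal D(Z)+\sum_{a,b}\Omega_{ab}\mathcal L_a(X)\mathcal L_b(Z).\tag{4}$$

The models to be tested are the bilinear QSDEs of [1], with possibly fewer outputs than inputs:

$$dx=(A_0+Ax)\,dt+\sum_aB_ax\,dW_a,\tag{5}$$

$$dy=Cx\,dt+E\,dW,\qquad y(0)=0.\tag{6}$$

Here $A_0\in\mathbb R^s$, $A,B_a\in\mathbb R^{s\times s}$ and $C\in\mathbb R^{n_y\times s}$ are arbitrary, and $E\in\mathbb R^{n_y\times m}$ has rank $n_y$. The choice $E=I$ gives all outputs, and $E=(1,0,\dots,0)$ gives a single quadrature.

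**Standing assumption.** The operators $x_1(0),\dots,x_s(0)$ on $\mathfrak H$ are bounded and self-adjoint, and $1,x_1(0),\dots,x_s(0)$ are linearly independent.

The principal case is the *$n$-level model* of [1]. There $\mathfrak H=\mathbb C^n$, $s=n^2-1$, and $x(0)=\lambda$ is the vector of generalized Gell-Mann matrices, normalized by $\operatorname{Tr}(\lambda_i\lambda_j)=2\delta_{ij}$.

**Definition 1.** The system (5), (6) is *observable* if the rows of the matrices $CM_1\cdots M_r$, with $r\ge0$ and $M_j\in\{A,B_1,\dots,B_m\}$, span $\mathbb R^s$. It is *nondegenerate* if $\beta^Tx(0)$ commutes with every $x_j(0)$ only when $\beta=0$.

The first notion is the usual rank condition for bilinear systems. The second corresponds to invertibility of the commutation matrix of a linear system. Every $n$-level model is nondegenerate.

**Definition 2.** The output is *canonical on $[0,T]$* if it has the same commutators there as $EW$, that is,

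$$[y(t),y(t')^T]=2i\min(t,t')\,EJE^T,\qquad 0\le t,t'\le T.\tag{7}$$

For a single quadrature, (7) reads $[y(t),y(t')]=0$.

Three standard facts from quantum stochastic calculus will be used.

* **(Q1)** Products of $x_i(t)$ and $y_k(t')$ are defined on a common invariant dense domain, where they obey the Itô product rule. Indeed, the Picard series writes each of these operators as a finite sum of bounded operators on $\mathfrak H$ tensored with Maassen kernel operators. The latter form a $*$-algebra on a domain containing the exponential vectors of step functions [13], [14, Ch. IV].
* **(Q2)** If $dZ=Z_0\,dt+\sum_aZ_a\,dW_a$ has continuous adapted integrands and $Z$ is constant on an interval, then every $Z_\mu$ vanishes there [12, Prop. 27.3].
* **(Q3)** If finitely many adapted processes solve a homogeneous linear QSDE with constant scalar coefficients and vanish at time $t'$, then they vanish for $t\ge t'$. This is because their matrix elements between exponential vectors solve a linear ordinary differential equation.

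## III. Notation and Algebraic Preliminaries

Let $\mathcal F$ be the free unital complex $*$-algebra on self-adjoint symbols $x_1,\dots,x_s$. Set

$$\theta_\mu1=0,\qquad\theta_0x=A_0+Ax,\qquad\theta_ax=B_ax.$$

Extend each $\theta_a$ to $\mathcal F$ as a derivation, and extend $\theta_0$ to monomials by

$$\theta_0(v_1\cdots v_r)=\sum_iv_1\cdots(\theta_0v_i)\cdots v_r+\sum_{i<j}\sum_{a,b}\Omega_{ab}\,v_1\cdots(\theta_av_i)\cdots(\theta_bv_j)\cdots v_r.\tag{8}$$

The maps $\theta_\mu$ commute with $*$, do not raise the degree, and satisfy the Evans–Hudson structure equations [15]:

$$\begin{aligned}
\theta_a(pq)&=(\theta_ap)q+p\,\theta_aq,\\
\theta_0(pq)&=(\theta_0p)q+p\,\theta_0q+\sum_{a,b}\Omega_{ab}(\theta_ap)(\theta_bq).
\end{aligned}\tag{9}$$

Conversely, (9) implies (8) for arbitrary factors in any algebra. A subspace is called *invariant* if every $\theta_\mu$ maps it into itself. For a word $w=\mu_1\cdots\mu_r$, possibly empty, write $\theta_w=\theta_{\mu_1}\cdots\theta_{\mu_r}$.

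Let $j_t(p)=p(x(t))$. By (Q1), $j_t$ is a $*$-homomorphism and

$$dj_t(p)=j_t(\theta_0p)\,dt+\sum_aj_t(\theta_ap)\,dW_a.\tag{10}$$

A relation satisfied by $x(0)$ may be destroyed by the evolution. The relations that survive are described by

$$\mathcal I=\{p\in\mathcal F:\ j_0(\theta_wp)=0\text{ for all words }w\}.$$

**Lemma 1.** *Let $T>0$. Then $p\in\mathcal I$ if and only if $j_t(p)=0$ for all $t\in[0,T]$.*

*Proof:* If $j_t(p)$ vanishes on $[0,T]$, then so does every $j_t(\theta_wp)$, by (10) and (Q2). Taking $t=0$ gives $p\in\mathcal I$. Conversely, let $p\in\mathcal I$. The elements $\theta_wp$ span a finite-dimensional invariant subspace on which $j_0$ vanishes, so (Q3) applies. ∎

Thus $\mathcal I$ is an invariant $*$-ideal. From now on, all algebraic computations take place in

$$\mathcal A=\mathcal F/\mathcal I.$$

The maps $\theta_\mu$ and $j_t$ descend to $\mathcal A$, and the following hold.

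* **(A1)** If $p\ne0$, then $j_0(\theta_wp)\ne0$ for some word $w$.
* **(A2)** If $p^*p=0$, then $p=0$. Indeed, $\|j_t(p)\psi\|^2=0$ for all $t$ and all $\psi$ in the common domain.
* **(A3)** The map $j_0$ is injective on $\operatorname{span}\{1,x_1,\dots,x_s\}$, by the standing assumption.

Let $c_k=(Cx)_k$, and let $V$ be the smallest invariant subspace containing $1,c_1,\dots,c_{n_y}$. It is closed under $*$ and is contained in $\operatorname{span}\{1,x_1,\dots,x_s\}$, with equality exactly when the system is observable. Define also

$$\Delta_k=2i\sum_b(EJ)_{kb}\,\theta_b.$$

**Lemma 2.** *For any $T>0$, the following are equivalent.*

* *i. The output is canonical on $[0,T]$.*
* *ii. $[j_t(v),y_k(t')]=0$ for all $v\in V$, all $k$ and $0\le t'\le t\le T$.*
* *iii. In $\mathcal A$,*

$$[v,c_k]=\Delta_kv\qquad\text{for all }v\in V\text{ and all }k.\tag{11}$$

*Proof:* Fix $k$ and $t'<T$. For $v\in V$, put

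$$Z_t(v)=[j_t(v),y_k(t')]\quad(t\ge t'),\qquad N_t(v)=[j_t(v),y_k(t)].$$

The Itô rule gives

$$dZ_t(v)=Z_t(\theta_0v)\,dt+\sum_aZ_t(\theta_av)\,dW_a,\tag{12}$$

$$dN_t(v)=N_t(\theta_0v)\,dt+\sum_aN_t(\theta_av)\,dW_a+j_t\big([v,c_k]-\Delta_kv\big)\,dt,\tag{13}$$

$$d[y_l(t),y_k(t')]=Z_t(c_l)\,dt\qquad(t\ge t').\tag{14}$$

The term $-\Delta_kv$ in (13) is the Itô correction $\sum_{a,b}E_{ka}(\Omega_{ba}-\Omega_{ab})\theta_bv$.

Assume (i). By (12) and (Q2), the set of $v$ for which $Z_t(v)$ vanishes on $[t',T]$ is an invariant subspace. It contains $1$, and by (14) it contains every $c_l$. Hence it is $V$. This proves (ii), with the case $t'=T$ following by continuity.

Assume (ii). Then $N_t=0$ on $[0,T]$, so (13) and Lemma 1 give (iii).

Assume (iii). Then (13) is homogeneous and $N_0=0$, so $N_t=0$ by (Q3). Since $Z_{t'}=N_{t'}$, it follows from (12) that $Z_t=0$. This holds for every $k$. Hence

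$$d[y_l(t),y_k(t)]=\big([j_t(c_l),y_k(t)]+[y_l(t),j_t(c_k)]+2i(EJE^T)_{lk}\big)\,dt=2i(EJE^T)_{lk}\,dt.$$

Together with (14), this gives (i). ∎

Condition (11) does not involve $T$. An output that is canonical on one interval $[0,T]$ is therefore canonical on all of them, and will simply be called *canonical*.

The next lemma transfers a consequence of boundedness at time zero to the algebra $\mathcal A$.

**Lemma 3.** *If $u,e\in\mathcal A$ satisfy $[u,e]=\gamma e$ for a nonzero scalar $\gamma$, then $e$ is nilpotent.*

*Proof:* Suppose that $q\ne0$ and $[u,q]=\nu q$ with $\nu\in\mathbb C$. Give the letter $0$ weight two and every other letter weight one. By (A1), there is a word $w$ of least weight with $j_0(\theta_wq)\ne0$.

By (9), $\theta_w(uq)-u\,\theta_wq$ is a linear combination of products $(\theta_{w'}u)(\theta_{w''}q)$ in which $w''$ has smaller weight than $w$. All these products are annihilated by $j_0$. The same argument applies to $qu$. Therefore

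$$[j_0(u),j_0(\theta_wq)]=\nu\,j_0(\theta_wq),$$

and taking norms gives $|\nu|\le2\|j_0(u)\|$.

Since $[u,e^r]=r\gamma e^r$, it follows that $e^r=0$ as soon as $r|\gamma|>2\|j_0(u)\|$. ∎

For derivations, the following lemma is a classical argument in characteristic zero; compare [17, §3.3]. It is needed here for the second-order map $\theta_0$ as well.

**Lemma 4.** *Let $R$ be a complex algebra with linear maps $\theta_\mu$ satisfying (9). Then the sum $\mathcal N$ of all nilpotent two-sided ideals of $R$ is invariant.*

*Proof:* Recall that a finite sum of nilpotent ideals is nilpotent. Let $K$ be an ideal with $K^r=0$, and let $q_1,\dots,q_r\in K$.

For $a\ge1$, the space $K+\theta_aK$ is an ideal, and

$$0=\theta_a^r(q_1\cdots q_r)\equiv r!\,(\theta_aq_1)\cdots(\theta_aq_r)\pmod K.$$

Thus $(K+\theta_aK)^r\subseteq K$, so this ideal is nilpotent. Repeating the argument gives a nilpotent ideal $K'$ containing $\theta_wK$ for all words $w$ of length at most $r$ in the letters $1,\dots,m$.

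By (9), $K'+\theta_0K$ is an ideal. Expand $\theta_0^r(q_1\cdots q_r)=0$ using (8). Each of the $r$ steps either applies $\theta_0$ to one factor, or applies $\theta_a$ and $\theta_b$ to two different factors. A term in which some factor never receives $\theta_0$ lies in $K'$. In each of the remaining $r!$ terms, every factor receives $\theta_0$ once and nothing else. Hence

$$(\theta_0q_1)\cdots(\theta_0q_r)\in K'.$$

So $(K'+\theta_0K)^r\subseteq K'$, and $\theta_0K\subseteq\mathcal N$. ∎

The space $V$ need not be closed under commutators, but it contains a useful Lie algebra. Write $\operatorname{ad}_u=[u,\cdot\,]$. Let $\mathcal T$ be the unital algebra of linear maps of $V$ generated by the $\theta_\mu$, and define

$$\mathfrak p=\{u\in V:\ [u,V]\subseteq V\text{ and }\operatorname{ad}_u|_V\in\mathcal T\},\qquad
\mathfrak z=\{u\in V:\ [u,V]=0\}.$$

**Lemma 5.** *Suppose the output is canonical. Then $\mathfrak p$ is a Lie algebra containing every $c_k$, and*

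$$\mathfrak p=\mathfrak s\oplus\mathfrak z,$$

*where $\mathfrak s=[\mathfrak p,\mathfrak p]$ is semisimple or zero. Both summands are closed under $*$.*

*Proof:* The identities

$$\operatorname{ad}_{[u,u']}=[\operatorname{ad}_u,\operatorname{ad}_{u'}],\qquad\operatorname{ad}_{\theta_au}=[\theta_a,\operatorname{ad}_u]$$

show that $\mathfrak p$ is a Lie algebra and that $\theta_a\mathfrak p\subseteq\mathfrak p$ for $a\ge1$. It is closed under $*$ because the $\theta_\mu$ commute with $*$, and it contains $c_k$ by (11).

By (A3), $v\mapsto\|j_0(v)\|$ is a norm on $V$. For $u\in\mathfrak p$ with $u^*=-u$,

$$j_0(e^{\operatorname{ad}_u}v)=e^{j_0(u)}j_0(v)e^{-j_0(u)},$$

so $e^{\operatorname{ad}_u}$ is an isometry of $V$. The isometry group of a finite-dimensional normed space is compact. Averaging over it gives an inner product on $V$ for which the adjoint of $\operatorname{ad}_u$ is $\operatorname{ad}_{u^*}$, for all $u\in\mathfrak p$. The orthogonal complement in $\mathfrak p$ of an ideal is then an ideal. Hence $\mathfrak p$ is reductive: it is the direct sum of its centre and the semisimple algebra $[\mathfrak p,\mathfrak p]$. Both are closed under $*$.

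The centre clearly contains $\mathfrak z$. For the reverse inclusion, let $z$ be a self-adjoint element of the centre and put $D=\operatorname{ad}_z$. On $V$ the map $D$ is Hermitian, hence diagonalizable. Consequently, for $v\in V$ and linear $M:V\to V$,

$$D^2v=0\ \Rightarrow\ Dv=0,\qquad\quad[D,[D,M]]=0\ \Rightarrow\ [D,M]=0.\tag{15}$$

The aim is to show that $D$ commutes on $V$ with every $\theta_\mu$.

For $a\ge1$, put $\kappa_a=\theta_az$. This element lies in $\mathfrak p$, so $D\kappa_a=0$. Thus $[D,[\theta_a,D]]=\operatorname{ad}_{D\kappa_a}=0$, and (15) gives $[D,\theta_a]=0$ on $V$.

Now let $M=[\theta_0,D]\in\mathcal T$. By (9), for $v\in V$,

$$Mv=[\theta_0z,v]+\sum_{a,b}\Omega_{ab}\big(\kappa_a\,\theta_bv-(\theta_av)\,\kappa_b\big).\tag{16}$$

The map $D$ is a derivation of $\mathcal A$, annihilates each $\kappa_a$, and commutes on $V$ with each $\theta_a$. Applying $D$ to the sum in (16) therefore has the same effect as replacing $v$ by $Dv$. The Jacobi identity now yields

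$$[D,M]v=[D\theta_0z,\,v],\qquad v\in V.\tag{17}$$

Since $D\theta_0z\in V$ and $[D,M]\in\mathcal T$, this says that $D\theta_0z\in\mathfrak p$. As $z$ is central in $\mathfrak p$, it follows that $D^2\theta_0z=0$, and so $D\theta_0z=0$ by (15). Then (17) gives $[D,M]=0$, and (15) gives $M=0$.

The kernel of $D$ in $V$ is thus invariant. It contains $1$, and it contains every $c_k$ because $c_k\in\mathfrak p$. Hence it equals $V$, that is, $z\in\mathfrak z$. ∎

For a canonical output, let $\mathcal S\subseteq V$ be the smallest invariant subspace containing $1$ and $\mathfrak s$. Let $\mathcal B$ be the subalgebra of $\mathcal A$ generated by $\mathcal S$. It is invariant and closed under $*$.

That a semisimple Lie algebra of bounded skew-adjoint operators generates a finite-dimensional algebra goes back to Singer [16]. That result does not apply to $\mathcal S$, which need not be a Lie algebra and is not yet known to be represented by bounded operators at positive times. The conclusion nevertheless holds.

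**Lemma 6.** *If the output is canonical, then $\mathcal B$ is finite-dimensional.*

*Proof:* Let $\mathcal S^r$ be the span of the products of $r$ elements of $\mathcal S$, with $\mathcal S^0=\mathbb C1$ and $\mathcal S^{-1}=0$. These spaces are finite-dimensional, invariant and increasing. The graded algebra

$$R=\bigoplus_{r\ge0}R_r,\qquad R_r=\mathcal S^r/\mathcal S^{r-1},$$

is generated by $R_1$ and inherits maps $\theta_\mu$ satisfying (9). Write $\bar v\in R_1$ for the class of $v\in\mathcal S$, and let $\mathcal N\subseteq R$ be as in Lemma 4.

Consider the elements $e\in\mathfrak s$ such that $[u,e]=\gamma e$ for some $u\in\mathfrak s$ and some $\gamma\ne0$. Their span is preserved by all automorphisms of $\mathfrak s$, so it is an ideal. It contains the root vectors, so it is all of $\mathfrak s$.

Each such $e$ is nilpotent by Lemma 3, and therefore so is $\bar e$. Moreover, $[e,\mathcal S]\subseteq\mathcal S$, because $\operatorname{ad}_e|_V\in\mathcal T$ and $\mathcal S$ is invariant. Hence $\bar e$ commutes with $R_1$ and is central in $R$. A central nilpotent element generates a nilpotent ideal, so $\bar e\in\mathcal N$.

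The subspace $\{v\in\mathcal S:\bar v\in\mathcal N\}$ thus contains $1$ and $\mathfrak s$. It is invariant by Lemma 4, so it equals $\mathcal S$. Being finite-dimensional, $R_1$ then lies in a single nilpotent ideal. Hence $R_r=R_1^r=0$ for some $r$. This means $\mathcal S^r=\mathcal S^{r-1}$, and so $\mathcal B=\mathcal S^{r-1}$. ∎

The last lemma is the usual argument that structure maps on matrix algebras are inner.

**Lemma 7.** *Suppose the output is canonical. Then:*

* *i. $\mathcal B$ is a direct sum of full matrix algebras.*
* *ii. There are self-adjoint $\ell_1,\dots,\ell_m\in[\mathcal B,\mathcal B]$ such that $\theta_a=\mathcal L_a$ on $\mathcal B$ for all $a\geq1$.*
* *iii. For any self-adjoint $\ell_1,\dots,\ell_m\in\mathcal B$ satisfying these identities, there is a self-adjoint $\mathcal H\in\mathcal B$ with $\theta_0=\mathcal L_0$ on $\mathcal B$.*
* *iv. The map $j_0$ is injective on $\mathcal B$.*

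*Proof:* If $p$ lies in the radical of the finite-dimensional algebra $\mathcal B$, then $p^*p$ is self-adjoint and nilpotent. Repeated use of (A2) gives $p^*p=0$ and then $p=0$. So $\mathcal B$ is semisimple, which is (i). In particular, $\mathcal B$ is the direct sum of its centre and $[\mathcal B,\mathcal B]$, and all its derivations are inner.

If a derivation $\operatorname{ad}_g$ commutes with $*$, it equals $\operatorname{ad}_{(g-g^*)/2}$. It can therefore be written as $i[h,\cdot\,]$ with $h=h^*\in[\mathcal B,\mathcal B]$. Applying this to each $\theta_a$ proves (ii), since $J$ is invertible.

By (4) and (9), $\theta_0-\mathcal D$ is a derivation of $\mathcal B$ commuting with $*$. This proves (iii).

On $\mathcal B$, each $\theta_\mu$ is now built from left and right multiplications by elements of $\mathcal B$. The ideal $\mathcal B\cap\ker j_0$ is therefore invariant, and it is zero by (A1). ∎

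## IV. Nondemolition and Physical Realizability

The definition of [1] extends to partial outputs as follows.

**Definition 3.** The system (5), (6) is *physically realizable* if there are bounded self-adjoint operators $\mathcal H,\ell_1,\dots,\ell_m$ on $\mathfrak H$ such that

$$A_0+Ax(0)=\mathcal L_0(x(0)),\qquad B_ax(0)=\mathcal L_a(x(0)),\qquad Cx(0)=E\ell.\tag{18}$$

By (Q3), this implies $x(t)=U(t)^*x(0)U(t)$ and $y=EY$.

A self-adjoint process is a *quantum nondemolition* (QND) *variable* if its values at any two times commute; see, for example, [10]. The first theorem says that such variables account for the entire difference between a canonical output and a physical one. It assumes neither observability nor nondegeneracy.

**Theorem 1.** *Under the standing assumption, suppose that the output of (5), (6) is canonical on $[0,T]$ for some $T>0$. Then there is an open quantum system, with $\mathcal H$ and $\ell_1,\dots,\ell_m$ in a finite-dimensional $*$-algebra of polynomials in $x(0)$, whose output $Y$ satisfies*

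$$y(t)=EY(t)+\int_0^tf(\tau)\,d\tau,\qquad t\ge0.\tag{19}$$

*Here $f(t)$ is a fixed real affine function of $x(t)$, and $[f(t),f(t')^T]=0$ for all $t,t'\ge0$. If $E$ is invertible, then $f(t)$ is an affine function of $x(0)$ with scalar time-dependent coefficients, so it does not depend on the input fields.*

*Proof:* By Lemma 5, $c_k=b_k+f_k$ with self-adjoint $b_k\in\mathfrak s$ and $f_k\in\mathfrak z$. Take $\ell$ from Lemma 7(ii) and $\mathcal H$ from Lemma 7(iii). For $v\in\mathcal S$, equations (11) and (3) give

$$[v,b_k]=[v,c_k]=\Delta_kv=[v,(E\ell)_k].$$

So $b_k-(E\ell)_k$ is central in $\mathcal B$. It also lies in $[\mathcal B,\mathcal B]$, because $\mathfrak s=[\mathfrak s,\mathfrak s]$. It is therefore zero, and

$$Cx=E\ell+f\quad\text{in }\mathcal A.\tag{20}$$

Identify $\mathcal B$ with $j_0(\mathcal B)$ by Lemma 7(iv), and let $U(t)$ be the unitary evolution determined by $\mathcal H$ and $\ell$. For $p\in\mathcal B$, the processes $j_t(p)$ and $U(t)^*j_0(p)U(t)$ solve the same finite linear system (10) with the same initial values. They agree by (Q3). Applying $j_t$ to (20) and integrating (6) gives (19), with $f(t)=j_t(f)$.

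Fix $t'$. For $t\ge t'$, the commutators $[j_t(v),j_{t'}(f_k)]$, $v\in V$, solve the system (12). They vanish at $t=t'$ since $f_k\in\mathfrak z$, and hence for all $t\ge t'$. Taking $v=f_l$ proves the commutation statement.

Finally, let $E$ be invertible and $z\in\mathfrak z$. By (11), $\Delta_kz=0$ for all $k$, so $\theta_az=0$ for all $a\geq1$. Applying $\theta_0$ to $[z,v]=0$ then gives $\theta_0z\in\mathfrak z$. Hence (10) reduces on $\mathfrak z$ to an ordinary differential equation, and $f(t)=j_0(e^{t\theta_0}f)$. ∎

For observable nondegenerate systems the QND term is a constant, and the converse of the nondemolition property follows.

**Theorem 2.** *Let the system (5), (6) have bounded self-adjoint initial variables and be observable and nondegenerate. The following are equivalent.*

* *i. The system is physically realizable.*
* *ii. The output is canonical on $[0,T]$ for some $T>0$.*
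* *iii. For some $T>0$, $[x(t),y(t')^T]=0$ whenever $0\le t'\le t\le T$.*

*When these hold, the $x_i(0)$ generate a finite-dimensional algebra, in which $\mathcal H$ and $\ell$ can be chosen. In particular, $\mathfrak H$ is finite-dimensional if the $x_i(0)$ act irreducibly.*

*Proof:* Nondegeneracy implies the linear independence in the standing assumption. By observability, $V=\operatorname{span}\{1,x_1,\dots,x_s\}$, so (ii) and (iii) are equivalent by Lemma 2.

Assume (i). Then $j_t(p)=U(t)^*j_0(p)U(t)$ for all $p\in\mathcal F$. By (18) and (3), $j_0$ annihilates $[v,c_k]-\Delta_kv$ for $v\in V$, and hence so does every $j_t$. Lemmas 1 and 2 give (ii).

Assume (ii). Nondegeneracy gives $\mathfrak z=\mathbb C1$, so $f$ in (20) is a real constant vector. The invariant subspace $\mathcal S$ then contains every $c_k$. Hence $\mathcal S=V$ and $\mathcal B=\mathcal A$, and this algebra is finite-dimensional by Lemma 6.

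Since $E$ has full row rank, there is $\xi\in\mathbb R^m$ with $E\xi=f$. Replacing $\ell$ by $\ell+\xi$ leaves the maps $\mathcal L_a$ unchanged for $a\ge1$ and gives $Cx=E\ell$. Lemma 7(iii) supplies the corresponding $\mathcal H$. Applying $j_0$ proves (18). ∎

**Corollary 1.** *Consider an $n$-level model with any number of input fields that is observable from a single output quadrature $y$. It is physically realizable if and only if*

$$[y(t),y(t')]=0\qquad\text{for all }t,t'\text{ in some interval }[0,T],\ T>0.$$

*In that case the commutation and anticommutation relations of $SU(n)$ hold at all times. Moreover, there is exactly one realization of the form $\mathcal H=\alpha\lambda$, $L=\Lambda\lambda$ with $\alpha^T\in\mathbb R^s$ and $\Lambda\in\mathbb C^{n_w\times s}$. It is given by*

$$\ell_a=\frac in\sum_bJ_{ab}\,\lambda^TB_b\lambda,\qquad
\mathcal H=\frac i{2n}\,\lambda^T\big(A_0+A\lambda-\mathcal D(\lambda)\big).\tag{21}$$

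*Proof:* The equivalence is Theorem 2 with $n_y=1$. The relations are preserved because $x(t)=U(t)^*\lambda U(t)$.

Here $\mathcal B$ is the algebra of $n\times n$ matrices, so the $\ell_a$ of Lemma 7(ii) are traceless. Taking traces in (20) gives $f=0$. The Hamiltonian may also be taken traceless, so the realization has the stated form.

The completeness relation $\sum_j\lambda_jX\lambda_j=2\operatorname{Tr}(X)I-\frac2nX$ gives $\sum_j\lambda_j[\lambda_j,X]=2nX$ for traceless $X$. Taking $X=\ell_a$ and $X=\mathcal H$, and using (2), (3) and (18), yields (21) and hence uniqueness. ∎

The observability hypothesis excludes few physical systems.

**Proposition 1.** *Fix $n\ge2$ and $n_w\ge1$. For all $(\alpha,\Lambda)$ outside a proper real algebraic subset, the $n$-level system with $\mathcal H=\alpha\lambda$ and $L=\Lambda\lambda$ is observable from $Y_1$ alone.*

*Proof:* Failure of the rank condition is a polynomial condition, so one observable example suffices. Let $\ell_a=0$ for $a>1$. Let $\ell_1$ be diagonal and traceless, with the differences $(\ell_1)_{jj}-(\ell_1)_{kk}$, $j\ne k$, all distinct. Let every off-diagonal entry of $\mathcal H$ be nonzero.

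By (2), $\mathcal L_{n_w+1}=\frac i2\operatorname{ad}_{\ell_1}$ and $\mathcal L_0=i\operatorname{ad}_{\mathcal H}+\frac12\mathcal L_{n_w+1}^2$. Hence $j_0(V)$ is preserved by $\operatorname{ad}_{\ell_1}$ and $\operatorname{ad}_{\mathcal H}$, and it contains $[\mathcal H,\ell_1]$. Decomposing this matrix into eigenvectors of $\operatorname{ad}_{\ell_1}$ shows that $j_0(V)$ contains every matrix unit $P_{jk}$ with $j\ne k$. The diagonal part of $[\mathcal H,P_{jk}]$ is $\mathcal H_{kj}(P_{kk}-P_{jj})$. Since $1\in V$, the space $j_0(V)$ contains all matrices. ∎

The output criterion detects a defect that the conditions of [1] miss.

**Example 1.** Let $n\ge3$, and take a realizable $n$-level system that is observable from $Y_1$. The matrices $G$ satisfying $G\lambda=-i[\lambda,h]$ for some Hermitian $h$ form a real space of dimension $s$. Since $s(s-1)/2>s$, there is a real antisymmetric $G$ outside this space. Replace $A$ by $A+\varepsilon G$.

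For small $\varepsilon\ne0$ the new model is still observable. It is not realizable: by (21) it would have the same $\ell$, and $\varepsilon G$ would then come from a change of Hamiltonian. By Corollary 1, its first output fails to commute with itself on every interval $[0,T]$.

The four conditions of [1, Theorem 2] involve $A$ only through $A+A^T$, so they do not distinguish the two models. They therefore cannot characterize realizability for $n\ge3$. The conditions of [2, Theorem 3] do constrain the antisymmetric part of $A$. Neither result has been used above.

The remaining examples show that none of the three hypotheses of Theorem 2 can be dropped. In each of them, $n_w=1$.

**Example 2 (observability).** The $n$-level model $dx=-x\,dt$, $dy=dW_1$ has a self-commuting output. It is not realizable, since $x(t)=e^{-t}\lambda$.

**Example 3 (nondegeneracy).** Let $s=1$, $x(0)=\operatorname{diag}(1,-1)$, $dx=-x\,dt$ and $dy=x\,dt+dW_1$. This model is observable and has a self-commuting output, but it is not realizable. The QND term in (19) is $f(t)=e^{-t}x(0)$.

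**Example 4 (boundedness).** On $L^2(S^1)$, let $x(0)=(P,\cos\phi,\sin\phi)^T$, where $P=-i\,d/d\phi$ acts on smooth functions. Consider

$$dx_1=x_3\,dt,\qquad dx_2=-\tfrac32x_2\,dt-x_3\,dW_2,\qquad dx_3=-\tfrac32x_3\,dt+x_2\,dW_2,$$

with $dy=2x_1\,dt+dW_1$. This system is observable and nondegenerate. Writing $r_+=\max(r,0)$, its solution satisfies

$$x_2(t)+ix_3(t)=e^{-t}e^{i(\phi+W_2(t))},\qquad y(t)=2tP+W_1(t)+2\int_0^\infty(t-\tau)_+\,x_3(\tau)\,d\tau.$$

The operators $x_3(\tau)$ commute with one another, as do the operators $2tP+W_1(t)$. Also,

$$[2tP+W_1(t),\,x_3(\tau)]=-2i\,(t-\tau)_+\,x_2(\tau).$$

The two cross terms in $[y(t),y(t')]$ are therefore $\mp4i\int_0^\infty(t-\tau)_+(t'-\tau)_+x_2(\tau)\,d\tau$, and they cancel. So $y$ is self-commuting. However, $x_2(t)^2+x_3(t)^2=e^{-2t}$, so no unitary evolution produces $x(t)$ from $x(0)$.

This model is a rotor in the decaying potential $e^{-t}\cos\phi$, written with constant coefficients. By Theorem 2, an observable $n$-level model cannot conceal a time dependence in this way.

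## V. Conclusions

For $n$-level bilinear QSDEs that are observable from one output quadrature, physical realizability was shown to be equivalent to the self-commutation of that quadrature. The equivalence extends to observable nondegenerate systems with arbitrary bounded self-adjoint variables, whose algebra is then finite-dimensional. For bounded variables that are linearly independent together with the identity, a canonical output differs from the output of a finite-level system only by the integral of QND variables. In particular, an observable $n$-level model that is not realizable has no joint probability law for its output record in the sense of quantum measurement, since the values of that output do not commute.
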